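\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\Box$\medbreak}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1} }

\begin{document}

\begin{center}
{\large\bf Homogeneous Cone Complementarity Problems without the $R_0$ Property}

\medskip
(Claude. Autonomous unpublished manuscript)
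\end{center}

\begin{abstract}
Kong, Tun\c{c}el and Xiu proved that a homogeneous cone complementarity problem (HCCP) has a nonempty bounded solution set when its function has the $R_0$ property and either the order-$P_0$ or the $P_0$ property. We prove a theorem that contains theirs and removes the $R_0$ hypothesis for large classes of functions. If $F$ is continuous and order-$P_0$ or $P_0$, then every HCCP associated with $F(x)+\theta(x)x$ has a nonempty compact solution set, provided that the continuous factor $\theta\ge0$ tends to infinity, however slowly. If $F$ is trace-$P_0$, any positive constant $\theta$ suffices. The growth of $F$ is not restricted. Both thresholds are sharp. In particular, the Facchinei--Kanzow theorem on the solvability of Tikhonov regularizations holds on all homogeneous cones for trace-$P_0$ functions, and fails on every nonpolyhedral one for $P_0$ functions. We also find the smallest convex cone that can be used to define the $P$ property, and we obtain connected sets of weighted centers that lead to solutions.
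\end{abstract}

\section{Introduction}

Let $K$ be a homogeneous cone in a Euclidean space $\HH$, with dual cone $K^*$. Given a continuous function $F:\HH\to\HH$ and $q\in\HH$, the \emph{homogeneous cone complementarity problem} HCCP$(F,q)$ asks for a vector $x$ with
\[
x\in K,\qquad y=F(x)+q\in K^*,\qquad \ip xy=0 .
\]
The nonlinear complementarity problem (NCP) is the case $K=\R^n_+$. Second-order cone and semidefinite complementarity problems are further special cases.

Two existence theorems for $P_0$ functions are basic in NCP theory. The first says that a $P_0$ function with the $R_0$ property gives a solvable problem for every $q$; see Chen and Harker \cite{CH}. Tao and Gowda \cite{TG} extended it to symmetric cones. Kong, Tun\c{c}el and Xiu \cite[Theorem 3.7]{KTX} extended it to homogeneous cones: \emph{if $F$ is order-$P_0$ or $P_0$, and is also $R_0$, then every HCCP$(F,q)$ has a nonempty bounded solution set.} The second theorem, due to Facchinei and Kanzow \cite{FK}, needs no $R_0$ hypothesis. It says that the NCP for $F+\varepsilon I$ is uniquely solvable whenever $F$ is a $P_0$ function and $\varepsilon>0$. Pan and Chen \cite{PC} carried it over to products of second-order cones under the Cartesian $P_0$ property, which for a single factor is just monotonicity. Chua and Yi \cite{CY} studied another $P$-type condition on symmetric cones.

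Other existence theorems apply to general convex cones, but they make assumptions about the behavior of $F$ at infinity. Examples are those of Karamardian \cite{Kar} and of Gowda and Sossa \cite{GS} for homogeneous and weakly homogeneous functions, and the method of exceptional families \cite{IBK}. Similarly, \cite[Lemma 3.6]{KTX} assumes a bound on the solution sets. Weighted centers and their trajectories were studied for NCP by Kojima, Megiddo and Noma \cite{KMN} and by Zhao and Li \cite{ZL}. Chi, Gowda and Tao \cite{CGT} treated weighted linear problems on symmetric cones.

Our aim is to derive the bounds at infinity from the $P_0$ properties themselves. The existence proof in \cite{KTX} compares a point only with the origin. We compare it with a second point, which is either constructed explicitly or found by solving a variational inequality. The main result, Theorem \ref{main}, concerns functions $G(x)=F(x)+\theta(x)Bx$. Here $\theta\geq0$, and $B$ is the linear map in the definition of the $P_0$ property, for instance the identity. The theorem improves \cite[Theorem 3.7]{KTX}, in which $\theta=0$, in four ways.
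\begin{enumerate}
\item For order-$P_0$ and $P_0$ functions $F$, a weak form of $R_0$ is needed, and only where $\theta$ stays bounded. If $\theta(x)\to\infty$, it is not needed at all.
\item For trace-$P_0$ functions, it is needed only where $\theta$ is small. Thus any constant $\theta>0$ replaces $R_0$. With a suitable $B$, the same holds for the hereditary $P_0$ functions defined below.
\item For $\theta=0$, the cone $K+K^*$ in the definition of the $P$ property can be replaced by the cone of nonnegative diagonal elements. Locally uniform limits of such functions are also allowed.
\item The problem is solvable for every nonnegative diagonal weight, and a connected set of weighted centers reaches a solution of the HCCP.
\end{enumerate}
We also show that the thresholds in the first two statements, and the cone in the third, are optimal.

Section 2 collects the algebraic tools. Section 3 compares the $P$ properties and proves the main theorem. Section 4 is devoted to sharpness, and Section 5 to closing comments.

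\section{Preliminaries}

\subsection{Homogeneous cones and $T$-algebras}

We use Vinberg's description of homogeneous cones \cite{Vin}, with the conventions of \cite[Section 2]{KTX}. Let $\A=\bigoplus_{i,j=1}^r\A_{ij}$ be a $T$-algebra of rank $r$ with involution $*$. Its elements multiply like matrices, although the product need not be associative. We have $\A_{ij}^*=\A_{ji}$ and $\A_{ii}=\R e_i$, and we treat diagonal entries as real numbers. The unit is $e=\sum_ie_i$, and $ae_i$ is the $i$th column of $a$. The inner product is $\ip ab=\Tr(a^*b)$, and $\HH=\{a\in\A:a=a^*\}$.

Let $\T$ be the set of upper triangular elements. Let $\T_+$ and $\T_{++}$ consist of those with nonnegative and with positive diagonal, respectively. We need the following standard facts.
\begin{description}
\item[(T1)] $\Tr(ab)=\Tr(ba)$ and $\Tr((ab)c)=\Tr(a(bc))$ for $a,b,c\in\A$.
\item[(T2)] $\T$ is associative, $\T_{++}$ is a group, and $v(uu^*)=(vu)u^*$ for $u,v\in\T$.
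\item[(T3)] $K=\{uu^*:u\in\T_+\}$ and $K^*=\{v^*v:v\in\T_+\}$. Replacing $\T_+$ by $\T_{++}$ gives the interiors. Up to isomorphism, every homogeneous cone arises in this way.
\end{description}
By (T1) and (T2),
\begin{equation}\label{vu}
\ip{uu^*}{v^*v}=\|vu\|^2\qquad(u,v\in\T).
\end{equation}
Fix $\kappa\ge1$ with $\|ab\|\le\kappa\|a\|\|b\|$ on $\A$. Let $\D=\{\sum_i\omega_ie_i:\omega_i\ge0\}$, so that $\D\subseteq K\cap K^*$.

Let $i<j$, and let $n\in\A_{ij}$ be a unit vector. Then $nn^*=e_i$ and $n^*n=e_j$. Hence $e_i,e_j,n,n^*$ span a copy of the algebra of real $2\times2$ matrices, with the usual transpose and trace. Let $V(n)\cong\mathbb S^2$ be its Hermitian part, and let $V_+(n)$ be the positive semidefinite cone in $V(n)$. The two triangular factorizations of a positive semidefinite matrix show that
\begin{equation}\label{block}
V_+(n)\subseteq K\cap K^* .
\end{equation}

\begin{Lemma}\label{entries}
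Let $h\in K\cup K^*$.

(a) We have $h_{ii}\ge0$ and $\|h_{ij}\|^2\le h_{ii}h_{jj}$. In particular, $\|h\|\le\Tr h$.

(b) If $p\in\HH$ has nonnegative diagonal and $\|p_{lj}\|\le\frac1{2r}\sqrt{p_{ll}p_{jj}}$ for $l>j$, then $\ip hp\ge\frac12\sum_ih_{ii}p_{ii}$.
\end{Lemma}
\pf Since $e_i\in K\cap K^*$, we have $h_{ii}\ge0$. If $i<j$ and $h_{ij}\ne0$, take $n=h_{ij}/\|h_{ij}\|$. By (\ref{block}), the orthogonal projection of $h$ onto $V(n)$ is positive semidefinite. This gives (a). In (b), the off-diagonal part of $\ip hp$ has absolute value at most $\frac1{2r}(\sum_i\sqrt{h_{ii}p_{ii}})^2\le\frac12\sum_ih_{ii}p_{ii}$. \qed

For $x,y\in\HH$, let $x\diamond y$ be the Hermitian element that agrees with $xy$ on and below the diagonal. This is the expression used to define the $P$ property in \cite[Definition 3.1]{KTX}. It is bilinear, $e\diamond y=y$, and
\[
(x\diamond y)_{ii}=\ip{xe_i}{ye_i},\qquad \Tr(x\diamond y)=\ip xy,\qquad
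\|(x\diamond y)_{lj}\|\le\kappa\|xe_l\|\|ye_j\|\quad(l\ge j).
\]
For $a\in\T$, (T1) gives
\begin{equation}\label{pair}
\ip{a+a^*}{x\diamond y}=2\Tr(a(xy))=\ip{ax+xa^*}{y}.
\end{equation}

A steep diagonal scaling makes such products diagonally dominant. Put $d_i=(2r\kappa)^{2i}$ and $d^{-1}=\sum_id_i^{-1}e_i$. Define a linear map $B_0:\HH\to\HH$ by
\[
(B_0z)_{ij}=d_id_jz_{ij}.
\]

\begin{Lemma}\label{tilt}
For $z\in\HH$, $y\in K^*$ and $h\in K\cup K^*$,
\[
\ip h{z\diamond B_0z}\ge\frac12\sum_ih_{ii}\|ze_i\|^2,\qquad
\ip h{d^{-1}\diamond y}\ge\frac1{2d_r}\sum_ih_{ii}y_{ii}.
\]
In particular, $z\diamond B_0z\in K\cap K^*$.
\end{Lemma}
\pf Let $p=z\diamond B_0z$ and $\nu_j=(\sum_kd_k\|z_{kj}\|^2)^{1/2}$. Then $p_{jj}=d_j\nu_j^2\ge\|ze_j\|^2$. For $l>j$ we have $p_{lj}=d_j\sum_kd_kz_{lk}z_{kj}$, so
\[
\|p_{lj}\|\le\kappa d_j\nu_l\nu_j=\kappa\sqrt{d_j/d_l}\,\sqrt{p_{ll}p_{jj}}.
\]
For $p=d^{-1}\diamond y$ we have $p_{lj}=y_{lj}/d_l$ when $l\geq j$. Lemma \ref{entries}(a) then gives $\|p_{lj}\|\le\sqrt{d_j/d_l}\sqrt{p_{ll}p_{jj}}$. In both cases Lemma \ref{entries}(b) applies. \qed

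Call a pair $(x,y)$ \emph{complementary} if $x\in K$, $y\in K^*$ and $\ip xy=0$. Part (a) of the next lemma is contained in \cite[Proposition 2.7]{KTX}. The description of weighted centers by triangular factors, used in (b), comes from interior-point theory; see Chua \cite{Chua}.

\begin{Lemma}\label{weights}
(a) If $(x,y)$ is complementary, then $x\diamond y=0$.

(b) For $x=uu^*$ with $u\in\T_{++}$, and for $\omega\in\D$, put $v=\omega^{1/2}u^{-1}$ and $\Psi(x,\omega)=v^*v$. Then $\Psi:\inte(K)\times\D\to K^*$ is well defined and continuous, and $x\diamond\Psi(x,\omega)=\omega$.
\end{Lemma}
\pf Let $x=uu^*$, $y=v^*v$ and $a\in\T$. By (\ref{pair}), (T2), and polarization of (\ref{vu}) in $u$,
\[
\ip{a+a^*}{x\diamond y}=\ip{(au)u^*+u(au)^*}{v^*v}=2\ip{vau}{vu}.
\]
In (a), we have $vu=0$ by (\ref{vu}). In (b), we have $vu=\omega^{1/2}$, so the right side equals $2\sum_i\omega_ia_{ii}=\ip{a+a^*}{\omega}$. Every element of $\HH$ has the form $a+a^*$, so both identities follow. Finally, the formulas
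\[
u_{jj}=\Big(x_{jj}-\sum_{k>j}\|u_{jk}\|^2\Big)^{1/2},\qquad
u_{ij}=\frac1{u_{jj}}\Big(x_{ij}-\sum_{k>j}u_{ik}(u_{jk})^*\Big)\quad(i<j),
\]
applied for $j=r,\dots,1$, determine $u$ continuously from $x\in\inte(K)$. \qed

\subsection{Metric projection}

Let $\Pi_K$ be the metric projection onto $K$, and put
\[
x\wedge y=x-\Pi_K(x-y),\qquad x\vee y=y+\Pi_K(x-y).
\]
By Moreau's theorem, each $p\in\HH$ equals $x-y$ for exactly one complementary pair $(x,y)$, and then $x=\Pi_K(p)$. Hence $(x,y)$ is complementary if and only if $x\wedge y=0$. In that case $x\vee y=x+y$. Since $\Pi_K$ is nonexpansive, $x\wedge y$ is $1$-Lipschitz in $y$.

We also use the Hartman--Stampacchia theorem \cite{HS}: if $U\subset\HH$ is nonempty, compact and convex, and $E:U\to\HH$ is continuous, then some $\bar x\in U$ satisfies $\ip{E(\bar x)}{x'-\bar x}\ge0$ for all $x'\in U$.

\section{$P$ properties and existence of solutions}

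All functions below are continuous. An \emph{increment} of $F$ is a pair
\[
(z,w)=(x-\bar x,\ F(x)-F(\bar x))\quad\text{with }x\ne\bar x.
\]
Throughout, $B$ is a linear map on $\HH$ with $\ip z{Bz}>0$ and $(z\diamond Bz)_{ii}\ge0$ for all $z\neq0$ and all $i$. Both $I$ and $B_0$ qualify. We begin with the properties considered in \cite{KTX}.

\begin{Definition}
A function $F:\HH\to\HH$ has

(i) the \emph{order-$P$ property} if no increment satisfies both $z\wedge w\in-(K\cap K^*)$ and $z\vee w\in K+K^*$;

(ii) the \emph{$P(C)$ property}, for a cone $C$, if no increment satisfies $z\diamond w\in-C$;

(iii) the \emph{$P$ property} if it has the $P(K+K^*)$ property;

(iv) the \emph{trace-$P$ property} if every increment satisfies $\max_i(z\diamond w)_{ii}>0$.

\noindent It is \emph{order-$P_0$}, \emph{$P_0$} or \emph{trace-$P_0$} (relative to $B$) if $F+\varepsilon B$ satisfies (i), (iii) or (iv), respectively, for every $\varepsilon>0$.
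\end{Definition}

We add three properties. The first is the conic form of the semimonotonicity familiar from NCP theory.

\begin{Definition}\label{newP}
A function $F:\HH\to\HH$ is

(i) \emph{$B$-semimonotone} if, for every $t>0$, no increment of $F+tB$ is complementary;

(ii) \emph{hereditary $P_0$} if for every increment there is a nonzero $h\in K\cap K^*$ such that $\ip h{z\diamond w}\ge0$, and $he_i=0$ whenever $ze_i=0$;

(iii) \emph{diagonal-$P_0$} if it is a locally uniform limit of functions with the $P(\D)$ property.
\end{Definition}

\begin{Proposition}\label{compare}
(a) A function that is order-$P_0$ or $P_0$ relative to $B$ is $B$-semimonotone.

(b) A $P$ function is $P_0$ relative to $B_0$. A $P_0$ function is diagonal-$P_0$.

(c) A trace-$P_0$ function is hereditary $P_0$, and $h$ can be taken in $\{e_1,\dots,e_r\}$. It is also $P_0$ relative to $I$.

(d) A hereditary $P_0$ function is $P_0$ relative to $B_0$.
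\end{Proposition}
\pf A complementary pair $(z,w)$ satisfies $z\wedge w=0$, $z\vee w\in K+K^*$ and $z\diamond w=0$. This proves (a).

If $z\diamond(w+\varepsilon B_0z)\in-(K+K^*)$, then $z\diamond w\in-(K+K^*)$ by Lemma \ref{tilt}. This gives the first part of (b). The second part holds because $\D\subseteq K+K^*$ and $F+\varepsilon B\to F$ locally uniformly.

For (c), fix an increment. Some index $i$ satisfies $\ip{ze_i}{(w+\varepsilon Bz)e_i}>0$ along a sequence $\varepsilon\downarrow0$. Hence $ze_i\ne0$ and $(z\diamond w)_{ii}\ge0$. Consequently $(z\diamond(w+\varepsilon z))_{ii}>0$ for every $\varepsilon>0$.

In (d), we have $h_{ii}>0$ for some $i$, and then $ze_i\neq0$. Lemma \ref{tilt} gives $\ip h{z\diamond(w+\varepsilon B_0z)}>0$, whereas $\ip h\cdot\le0$ on $-(K+K^*)$. \qed

\head{Remark 3.1} The implication $P\Rightarrow P_0$ was left open in \cite[Remark 3.4]{KTX}. Part (b) establishes it for the choice $B=B_0$.

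\head{Remark 3.2} The hereditary $P_0$ property asks more than the $P_0$ property only for increments in which $z$ has a zero column. Indeed, $K+K^*$ is closed by Lemma \ref{entries}(a), and its dual is $K\cap K^*$. For a $P_0$ function, separation therefore gives unit vectors $h_\varepsilon\in K\cap K^*$ with $\ip{h_\varepsilon}{z\diamond(w+\varepsilon Bz)}>0$. Any limit point $h$ as $\varepsilon\downarrow0$ satisfies $\ip h{z\diamond w}\ge0$.

\medskip
A function $G$ has the \emph{$R_0$ property} \cite[Definition 3.2]{KTX} if
\[
\liminf_{k\to\infty}\frac{\max_i\,(x^{(k)}\diamond G(x^{(k)}))_{ii}}{\|x^{(k)}\|^2}>0
\]
along every asymptotically feasible sequence with $\|x^{(k)}\|\to\infty$. As in the NCP case, asymptotic feasibility means that $\dist(x^{(k)},K)$ and $\dist(G(x^{(k)}),K^*)$ are $o(\|x^{(k)}\|)$. Normalizing such sequences shows that a linear $G$ is $R_0$ if HCCP$(G,0)$ has only the zero solution.

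\begin{Definition}
For $\gamma\ge0$, let
\[
X_\gamma(G)=\{x\in K:\ \|y-G(x)\|\le\gamma\ \text{and}\ \|x\diamond y\|\le\gamma\ \text{for some}\ y\in K^*\}.
\]
We say that $G$ is \emph{weak-$R_0$ on a set $Z\subseteq\HH$} if $X_\gamma(G)\cap Z$ is bounded for every $\gamma$.
\end{Definition}

An $R_0$ function is weak-$R_0$ on $\HH$. Indeed, a sequence in $X_\gamma(G)$ that tends to infinity is asymptotically feasible, and $\|x\diamond G(x)\|=O(\|x\|)$ along it. On a bounded set, every function is weak-$R_0$.

The next two propositions supply the bounds that take the place of $R_0$.

\begin{Proposition}\label{large}
Let $F$ be $B$-semimonotone and let $\gamma\ge0$. There is $t_\gamma>0$ such that $\|x\|<1$ for all $t\ge t_\gamma$ and all $x\in X_\gamma(F+tB)$.
\end{Proposition}
\pf Write $F_t=F+tB$. By compactness of the unit sphere, we can choose $t_\gamma>0$ such that
\begin{equation}\label{outward}
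\ip{x'}{F_t(x')}>(1+\sqrt r)\gamma\qquad\text{whenever }\|x'\|=1\text{ and }t\ge t_\gamma .
\end{equation}
Let $t\ge t_\gamma$ and $x\in X_\gamma(F_t)$. Write the corresponding $y\in K^*$ as $F_t(x)+q$. Then $\|q\|\le\gamma$ and $\ip xy=\Tr(x\diamond y)\le\sqrt r\gamma$.

The set $U=\{x'\in x-K:\|x'\|\le1\}$ is compact and convex, and it contains $0$. By the Hartman--Stampacchia theorem, some $\bar x\in U$ satisfies
\begin{equation}\label{reverse}
\ip{F_t(\bar x)-F_t(x)}{x'-\bar x}\ge0\qquad\text{for all }x'\in U .
\end{equation}
Take $x'=0$. Since $x-\bar x\in K$ and $y\in K^*$, we get
\[
\ip{\bar x}{F_t(\bar x)}\le\ip{\bar x}{y}-\ip{\bar x}q\le\ip xy+\gamma\le(1+\sqrt r)\gamma .
\]
Thus $\|\bar x\|<1$ by (\ref{outward}). By convexity, (\ref{reverse}) then holds for all $x'\in x-K$.

Put $z=x-\bar x\in K$ and $w=F_t(x)-F_t(\bar x)$. We have shown that $\ip w{z'-z}\ge0$ for all $z'\in K$, which means that $(z,w)$ is complementary. Since $F$ is $B$-semimonotone, $z=0$. Hence $\|x\|=\|\bar x\|<1$. \qed

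The following proof starts from an idea used for NCP in \cite{FK}: compare $x$ with a bounded point that shares its bounded coordinates. On a general cone, the entries of $y$ couple different columns and may grow arbitrarily fast. We control them by placing $d^{-1}$ in the remaining block of the comparison point.

\begin{Proposition}\label{small}
Suppose that $F$ is hereditary $P_0$ and $B=B_0$, or that $F$ is trace-$P_0$ and $B=I$. Then $\bigcup_{t\ge\varepsilon}X_\gamma(F+tB)$ is bounded for all $\varepsilon>0$ and $\gamma\ge0$.
\end{Proposition}
\pf Suppose otherwise. Then there is a sequence of tuples $(x,y,q,t)$, whose index we suppress, such that
\[
x\in K,\quad y=F(x)+tBx+q\in K^*,\quad\|q\|\le\gamma,\quad\|x\diamond y\|\le\gamma,\quad t\geq\varepsilon,\quad\|x\|\to\infty .
\]
By Proposition \ref{compare}, $F$ is $B$-semimonotone. Hence $t$ is bounded, by Proposition \ref{large}.

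Put $m_i=(\|xe_i\|^2+y_{ii})^{1/2}$. After passing to a subsequence, there is a nonempty index set $J$ such that $m_i\to\infty$ for $i\in J$, while $m_i$ is bounded for $i\notin J$. Define $\bar x\in\HH$ by
\[
\bar x_{ij}=(d^{-1})_{ij}\quad\text{if }i,j\in J,\qquad\bar x_{ij}=x_{ij}\quad\text{otherwise}.
\]
Then $\bar x$ is bounded. The vector $z=x-\bar x$ is eventually nonzero, and $ze_i=0$ for $i\notin J$. Moreover,
\[
w:=F(x)-F(\bar x)=y-tBz-b,
\]
where $b=q+F(\bar x)+tB\bar x$ is bounded.

For $l,j\in J$ with $l\ge j$, expanding $z\diamond y=x\diamond y-\bar x\diamond y$ gives
\[
(z\diamond w+d^{-1}\diamond y+t\,z\diamond Bz)_{lj}
=(x\diamond y)_{lj}-\sum_{k\notin J}x_{lk}y_{kj}-(z\diamond b)_{lj}.
\]
The first term on the right is $O(1)$, and the third is $O(m_l)$. The second is $O(m_j)$, because $\|x_{lk}\|\le m_k$ and, by Lemma \ref{entries}(a), $\|y_{kj}\|\le m_km_j$. The right side is therefore $o(m_lm_j)$.

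Choose $h$ for the increment $(z,w)$ as in Definition \ref{newP}(ii). In the trace-$P_0$ case, choose it in $\{e_1,\dots,e_r\}$. It vanishes outside $J\times J$, and $N:=\sum_{i\in J}h_{ii}m_i^2>0$. By Lemma \ref{entries}(a), $\sum_{l,j\in J}\|h_{lj}\|m_lm_j\le rN$. Hence
\begin{align*}
\ip h{z\diamond w}&=-\ip h{d^{-1}\diamond y}-t\ip h{z\diamond Bz}+o(N)\\
&\le-\sum_{i\in J}h_{ii}\Big(\frac{y_{ii}}{2d_r}+\frac\varepsilon2\|ze_i\|^2\Big)+o(N).
\end{align*}
Here we used Lemma \ref{tilt}, together with $\ip{e_i}{z\diamond z}=\|ze_i\|^2$ when $B=I$. Since $\|ze_i\|^2\ge\frac12\|xe_i\|^2-\|\bar x\|^2$, we obtain
\[
\ip h{z\diamond w}\le-\min\Big\{\frac1{2d_r},\frac\varepsilon4\Big\}N+o(N).
\]
This is eventually negative, contrary to the choice of $h$. \qed

For $q\in\HH$ and $\omega\in\D$, define the set of \emph{weighted centers}
\[
S(G,q,\omega)=\{x\in K:\ G(x)+q\in K^*,\ \ x\diamond(G(x)+q)=\omega\}.
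\]
By Lemma \ref{weights}(a), $S(G,q,0)$ is the solution set of HCCP$(G,q)$. We pass from bounds to existence by means of the Brouwer degree and the Leray--Schauder continuation principle.

\begin{Lemma}[\cite{LS,Ll}]\label{degree}
Let $\Omega\subset\HH$ be bounded and open. Let $\Phi:[0,1]\times\overline\Omega\to\HH$ be continuous, with no zero on $[0,1]\times\partial\Omega$. Then $\deg(\Phi(\mu,\cdot),\Omega,0)$ does not depend on $\mu$. If this degree is nonzero, the zero set of $\Phi$ contains a compact connected set that projects onto $[0,1]$.
\end{Lemma}

In the next proof, the homotopy to $B$ follows \cite{TG,KTX}, and the homotopy to a constant vector follows \cite{Kar}.

\begin{Lemma}\label{sphere}
Let $G(x)=F(x)+\theta(x)Bx$ with $\theta:\HH\to[0,\infty)$. Suppose that $F$ is $B$-semimonotone, or that $\theta=0$ and $F$ is diagonal-$P_0$. Let $q\in\HH$, $\omega\in\D$ and $\gamma=\|q\|+\|F(0)\|+2\Tr\omega$. Assume that $X_\gamma(G)$ misses the sphere $\|x\|=R$ for some $R>0$. Then there is a compact connected set $\Gamma\subset[0,1]\times K$, projecting onto $[0,1]$, such that every $(\mu,x)\in\Gamma$ satisfies:

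(i) $x\in S(G,q,\mu\omega)$;

(ii) $x\in\inte(K)$ and $G(x)+q\in\inte(K^*)$, provided that $\mu>0$ and all $\omega_i>0$.
\end{Lemma}
\pf Let $\Omega=\{x:\|x\|<R\}$. For a function $E$, write $\deg[E]$ for the degree of $x\mapsto x\wedge E(x)$ on $\Omega$ at $0$. Since $x\wedge x=x$, we have $\deg[I]=1$.

\emph{Step 1: $\deg[G+q]=1$.} For $q'$ on the segment from $q$ to $-F(0)$, all solutions of HCCP$(G,q')$ lie in $X_\gamma(G)$. Hence $\deg[G+q]=\deg[G-F(0)]$.

Suppose first that $F$ is $B$-semimonotone, and consider $(1-s)(G-F(0))+sB$. A zero $x\in\partial\Omega$ of the corresponding homotopy, with $0<s<1$, would make
\[
(x,\ F(x)-F(0)+tBx),\qquad t=\theta(x)+\frac s{1-s}>0,
\]
a complementary increment of $F+tB$. This is impossible. The maps $(1-s)B+sI$, $0\le s\le1$, are positive definite, so they give no zeros on $\partial\Omega$ either. Thus $\deg[G-F(0)]=\deg[B]=1$.

Suppose now that $\theta=0$ and $F$ is diagonal-$P_0$. Choose a $P(\D)$ function $\widetilde F$ so close to $F$ on $\overline\Omega$ that $E=\widetilde F-\widetilde F(0)$ satisfies $\deg[E]=\deg[F-F(0)]$. For a positive integer $m$, put $g_m=\sum_im^ie_i$. We claim that for large $m$ there are no $x\in\partial\Omega$ and $s\ge0$ with $(x,E(x)+sg_m)$ complementary.

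For such $x$ and $s$, Lemma \ref{weights}(a) gives
\[
p:=s\,x\diamond g_m=-x\diamond E(x),
\]
so $p$ is bounded independently of $m$. We have $p_{lj}=sm^jx_{lj}$ for $l\ge j$. Hence $p_{ii}\ge0$, and Lemma \ref{entries}(a) gives $\|p_{lj}\|\le m^{-1/2}\sqrt{p_{ll}p_{jj}}$ for $l>j$. If the claim failed for infinitely many $m$, a limit point $x\in\partial\Omega$ would satisfy $x\diamond E(x)\in-\D$. This contradicts the $P(\D)$ property of $\widetilde F$, so the claim holds.

We also have $\ip x{g_m}>0$ on $K\setminus\{0\}$. The segments from $E$ to $g_m$ and from $g_m$ to $I$ therefore give $\deg[E]=\deg[g_m]=1$.

\emph{Step 2: continuation in the weight.} For $\delta>0$, put
\[
\Phi_\delta(\mu,x)=x\wedge\big(G(x)+q-\Psi(\Pi_K(x)+\delta e,\mu\omega)\big).
\]
At a zero of $\Phi_\delta$ we have $x\in K$. Write $y=G(x)+q$ and $\psi=\Psi(x+\delta e,\mu\omega)$. Then $(x,y-\psi)$ is complementary, so $y\in K^*$. By Lemma \ref{weights},
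\begin{equation}\label{approx}
x\diamond y=x\diamond\psi=\mu\omega-\delta\psi .
\end{equation}
Taking traces and using $\ip xy\ge0$, we get $\|\delta\psi\|\le\delta\Tr\psi\le\Tr\omega$. Hence $x\in X_\gamma(G)$, and so $x\notin\partial\Omega$. By Step 1 and Lemma \ref{degree}, there is a compact connected set $\Gamma_\delta\subset[0,1]\times\overline\Omega$ of zeros that projects onto $[0,1]$.

Along some sequence $\delta\downarrow0$, the sets $\Gamma_\delta$ converge in the Hausdorff metric. The limit $\Gamma$ is compact and connected, and it projects onto $[0,1]$. On $\Gamma_\delta$ we have $y-\psi\in K^*$, so $\|\psi\|\le\Tr\psi\le\Tr y$ is bounded independently of $\delta$. Passing to the limit in (\ref{approx}) proves (i).

For (ii), approximate $(\mu,x)\in\Gamma$ by points $(\mu_\delta,x_\delta)\in\Gamma_\delta$. Write $x_\delta+\delta e=u_\delta u_\delta^*$ and $\psi_\delta=v_\delta^*v_\delta$ as in Lemma \ref{weights}(b). The squared norms of $u_\delta$ and $v_\delta$ are $\Tr(x_\delta+\delta e)$ and $\Tr\psi_\delta$, which are bounded. A subsequence thus yields $u,v\in\T_+$ with
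\[
x=uu^*,\qquad G(x)+q\in v^*v+K^*,\qquad vu=(\mu\omega)^{1/2}.
\]
If all $\mu\omega_i>0$, the last equation forces $u,v\in\T_{++}$. Now (ii) follows from (T3). \qed

We can now prove the main result.

\begin{Theorem}\label{main}
Let $K$ be a homogeneous cone. Let $F:\HH\to\HH$ and $\theta:\HH\to[0,\infty)$ be continuous, and put $G(x)=F(x)+\theta(x)Bx$. Assume one of the following.

(a) $F$ is order-$P_0$ or $P_0$ relative to $B$, or merely $B$-semimonotone. Also, $G$ is weak-$R_0$ on $\{x:\theta(x)\le t\}$ for every $t>0$.

(b) $F$ is trace-$P_0$ and $B=I$, or $F$ is hereditary $P_0$ and $B=B_0$. Also, $G$ is weak-$R_0$ on $\{x:\theta(x)\le t\}$ for some $t>0$.

(c) $\theta=0$, and $F$ is diagonal-$P_0$ and weak-$R_0$ on $\HH$.

\noindent Then $S(G,q,\omega)$ is nonempty and compact for all $q\in\HH$ and $\omega\in\D$. In particular, every HCCP$(G,q)$ has a nonempty compact solution set.

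Moreover, there is a compact connected set of pairs $(\mu,x)$ with $x\in S(G,q,\mu\omega)$, on which $\mu$ takes every value in $[0,1]$. If all $\omega_i>0$, its points with $\mu>0$ satisfy $x\in\inte(K)$ and $G(x)+q\in\inte(K^*)$.
\end{Theorem}
\pf A point $x$ lies in $X_\gamma(G)$ exactly when it lies in $X_\gamma(F+tB)$ for $t=\theta(x)$. In case (a), Proposition \ref{large} bounds the part of $X_\gamma(G)$ on which $\theta\ge t_\gamma$, and the hypothesis bounds the rest. In case (b), Proposition \ref{small} plays the same role. So in all three cases $X_\gamma(G)$ is bounded for every $\gamma$.

By Proposition \ref{compare}, Lemma \ref{sphere} applies for large $R$. It gives the connected set, and hence the nonemptiness of $S(G,q,\omega)$. The latter set is closed and lies in some $X_\gamma(G)$, so it is compact. \qed

Since $R_0$ implies weak-$R_0$, case (a) with $\theta=0$ contains Theorem 3.7 and Corollary 3.8 of \cite{KTX}. When the relevant sublevel sets of $\theta$ are bounded, no hypothesis of $R_0$ type remains.

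\begin{Corollary}\label{free}
All conclusions of Theorem \ref{main} hold in each of the following cases.

(a) $F$ is order-$P_0$ or $P_0$ relative to $B$, and $\theta(x)\to\infty$ as $\|x\|\to\infty$.

(b) $F$ is trace-$P_0$ and $B=I$, or $F$ is hereditary $P_0$ and $B=B_0$; and $\liminf_{\|x\|\to\infty}\theta(x)>0$.
\end{Corollary}

A Cartesian $P_0$ function is trace-$P_0$. Thus (b), with $\theta$ constant, includes the existence statements of \cite{FK,PC}.

\head{Example 3.1} Let $r\ge2$ and $F(x)=-f(x_{22})e_1$, where $f$ is any continuous function. Consider an increment $(z,w)$. If $ze_i\ne0$ for some $i\ne1$, then $(z\diamond w)_{ii}=0$. Otherwise $z\in\R e_1$ and $w=0$. So $F$ is trace-$P_0$ relative to $I$.

Take $f=\exp$, $B=I$, and either $\theta(x)=1$ or $\theta(x)=\|x\|$. Corollary \ref{free} applies, but $G$ is not $R_0$. To see this, let $x^{(k)}=a_ke_1+ke_2$, where $a_k>0$ solves $a_k\theta(x^{(k)})=\exp(k)$. Then $G(x^{(k)})=k\theta(x^{(k)})e_2\in K^*$ and $\|x^{(k)}\|^2\ge\exp(k)$. The quotient in the $R_0$ condition is at most $k^2/\|x^{(k)}\|$, which tends to $0$.

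\head{Example 3.2} Case (c) goes beyond the order-$P_0$ and $P_0$ classes even for linear functions. Let $K=\mathbb S^2_+$, $a=\left(\begin{smallmatrix}1&3\\0&1\end{smallmatrix}\right)$ and $Mz=az+za^*$. The map $M$ is invertible. Since $a+a^*$ is indefinite, some $z_0\in\inte(K)$ satisfies $\ip{Mz_0}{z_0}=\ip{a+a^*}{z_0^2}<0$. Hence there is a positive definite linear map $N$ on $\HH$ with $NMz_0=-z_0$.

Put $L=NM$. By (\ref{pair}), $\ip{a+a^*}{z\diamond Lz}=\ip{Mz}{NMz}>0$ for $z\ne0$. So $L$ has the $P(\D)$ property, and by Lemma \ref{weights}(a) it is $R_0$. However, for any $B$ and small $\varepsilon>0$, the vector $w=(L+\varepsilon B)z_0$ is close to $-z_0$. It satisfies $z_0\diamond w\in-K$, $z_0\wedge w=w\in-K$ and $z_0\vee w=z_0\in K$. Thus $L$ is neither $P_0$ nor order-$P_0$.

\section{Sharpness}

\subsection{The size of the regularizing term}

In this subsection, $B=I$. If $\A_{ij}=0$ for all $i\ne j$, then $K=\R^r_+$, and the $P_0$ and trace-$P_0$ properties coincide. On every other homogeneous cone they behave differently.

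\begin{Proposition}\label{counter}
Let $K$ be a nonpolyhedral homogeneous cone and let $T>0$. There is a continuous $P_0$ function $F$ such that HCCP$(F+tI,0)$ has no solution for any $t\in[0,T]$.
\end{Proposition}
\pf Choose $i<j$ and a unit vector $n\in\A_{ij}$. Identify $V=V(n)$ with $\mathbb S^2$, and use the rotated coordinates
\[
[a,b,c]=Q\begin{pmatrix}a&b\\b&c\end{pmatrix}Q^{\top},\qquad
Q=\frac1{\sqrt2}\begin{pmatrix}1&1\\-1&1\end{pmatrix}.
\]
Put $h'=[0,0,1]=\frac12(e_i+e_j+n+n^*)$. For $z,w\in\mathbb S^2$,
\[
\ip{h'}{z\diamond w}=\Tr(h'zw)+\tfrac12\big((zw)_{21}-(zw)_{12}\big).
\]
The last difference is unchanged by a rotation of the basis. Therefore
\begin{equation}\label{form}
\ip{h'}{[a,b,c]\diamond[\alpha,\beta,0]}=\sigma\alpha+\tau\beta,\qquad
\ip{h'}{[a,b,c]\diamond[a,b,c]}=b^2+c^2,
\end{equation}
where $\sigma=b/2$ and $\tau=b+(c-a)/2$.

\emph{Construction of $F$.} Let $g(\sigma)=2\exp(-2T\sigma)$ and $s_+=\max\{s,0\}$. Put
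\[
H(\sigma,\tau)=\tfrac12(g(\sigma)-\tau)_+^2-\tfrac12\tau^2-\exp(\tau).
\]
This function is $C^1$ and is convex in $\sigma$. Define
\begin{equation}\label{ab}
\alpha=\partial_\sigma H=g'(\sigma)(g(\sigma)-\tau)_+\le0,\qquad
\beta=-\partial_\tau H=\max\{g(\sigma),\tau\}+\exp(\tau)>g(\sigma).
\end{equation}
Since $\beta$ is strictly increasing in $\tau$, the function $H$ is concave in $\tau$. Take two points of the $(\sigma,\tau)$-plane, and let $\Delta$ denote differences between them. Adding the gradient inequalities for convexity in $\sigma$ and concavity in $\tau$, at both points, gives
\begin{equation}\label{mono}
\Delta\sigma\,\Delta\alpha+\Delta\tau\,\Delta\beta\ge0 .
\end{equation}
For $x\in\HH$ with orthogonal projection $[a,b,c]$ onto $V$, set
\[
F(x)=[\alpha(\sigma,\tau),\ \beta(\sigma,\tau),\ 1].
\]

\emph{$F$ is a $P_0$ function.} Let $h=h'+(\kappa+1)\sum_{k\ne i,j}e_k$. By (\ref{block}), $h\in K\cap K^*$. Let $p\in\HH$ be orthogonal to $V$, so that $p_{ii}=p_{jj}=0$ and $p_{ji}\perp n^*$. For $v\in V$, the products $vp$ and $pv$ have zero diagonal, and their $(j,i)$ entries are multiples of $p_{ji}$. Hence $\ip h{v\diamond p}=\ip h{p\diamond v}=0$. Also,
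\[
\ip h{p\diamond p}=\tfrac12\big(\|pe_i\|^2+\|pe_j\|^2\big)
+\sum_{k\ne i,j}\Big((\kappa+1)\|pe_k\|^2+\ip{n^*}{p_{jk}p_{ki}}\Big)\ge\tfrac12\|p\|^2 .
\]
Now let $(z,w)$ be an increment of $F$, and write $z=[\Delta a,\Delta b,\Delta c]+p$ with $p\perp V$. For $\varepsilon>0$, (\ref{form}) gives
\[
\ip h{z\diamond(w+\varepsilon z)}\ge\Delta\sigma\,\Delta\alpha+\Delta\tau\,\Delta\beta
+\varepsilon\big((\Delta b)^2+(\Delta c)^2+\tfrac12\|p\|^2\big).
\]
By (\ref{mono}), the right side is positive if one of $\Delta b$, $\Delta c$, $p$ is nonzero. Otherwise $\Delta\sigma=0$ and $\Delta\tau\ne0$, and it equals $\Delta\tau\,\Delta\beta>0$. Thus $F+\varepsilon I$ has the $P$ property.

\emph{There is no solution.} Suppose that $t\in[0,T]$ and that $(x,y)$ is complementary, where $y=F(x)+tx$. Then $(tx,y)$ is complementary and $tx-y=-F(x)\in V$. By (\ref{block}), the positive and negative parts of this $2\times2$ matrix also form a complementary pair. Uniqueness in Moreau's theorem gives $tx,y\in V_+(n)$.

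Since $\alpha\le0<\beta$, we have $F(x)\notin V_+(n)$, and so $tx\ne0$. Thus $x=[a,b,c]$ and $y=[\alpha+ta,\beta+tb,1+tc]$ are nonzero, orthogonal and positive semidefinite. Both have rank one, so $b^2=ac$ and $y=\lambda[c,-b,a]$ for some $\lambda>0$. In other words,
\[
\lambda c=\alpha+ta,\qquad\beta=-(\lambda+t)b,\qquad\lambda a=1+tc .
\]
It follows that $b<0$ and $(\lambda+t)(a-c)=1-\alpha>0$. Hence $c\le|b|\le a$, and
\[
\beta=(\lambda+t)|b|\le\lambda a+t|b|=1+tc+t|b|\le1+2T|b|<2\exp(T|b|)=g(\sigma).
\]
This contradicts (\ref{ab}). \qed

Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous. Say that $\varphi$ \emph{regularizes} a class of functions if the HCCP for $G(x)=F(x)+\varphi(\|x\|)x$ is solvable for every $F$ in the class and every $q$.

\begin{Theorem}\label{threshold}
(a) Let $K$ be a nonpolyhedral homogeneous cone. Then $\varphi$ regularizes the $P_0$ functions if and only if $\limsup_{\rho\to\infty}\varphi(\rho)=\infty$.

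(b) Let $K$ be a homogeneous cone of rank $r\ge2$. Then $\varphi$ regularizes the trace-$P_0$ functions if and only if $\limsup_{\rho\to\infty}\varphi(\rho)>0$.
\end{Theorem}
\pf For sufficiency, put $\gamma=\|q\|+\|F(0)\|$. In (a), choose $R\ge1$ with $\varphi(R)\ge t_\gamma$. In (b), fix $0<\varepsilon<\limsup\varphi$, and choose $R$ beyond the bound of Proposition \ref{small} with $\varphi(R)\ge\varepsilon$. In both cases $X_\gamma(G)$ misses the sphere of radius $R$, so Lemma \ref{sphere} gives a solution.

For necessity in (a), suppose that $\varphi\le T$, and take $F$ from Proposition \ref{counter}. A solution $x$ of HCCP$(G,0)$ would solve HCCP$(F+tI,0)$ with $t=\varphi(\|x\|)\in[0,T]$. This is impossible.

For necessity in (b), suppose that $\varphi(\rho)\to0$, and let $T>\sup\varphi$. Choose a positive continuous function $f$ on $\R$ that grows so fast that
\[
\varphi(\rho)<1/s\qquad\text{whenever }s\ge1/T\text{ and }\rho\ge f(s)/T .
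\]
The function $F(x)=-f(x_{22})e_1$ is trace-$P_0$ by Example 3.1. Suppose that $x$ solves HCCP$(G,-e_2)$. Put $t=\varphi(\|x\|)$ and $y=G(x)-e_2$. Then $tx-y=f(x_{22})e_1+e_2\in K$, so $y=0$ by Moreau's theorem. Hence $t>0$, $x_{22}=1/t$ and $\|x\|\ge f(1/t)/T$. The choice of $f$ gives $\varphi(\|x\|)<t$, a contradiction. \qed

\subsection{The cone in the $P$ property}

In \cite[Remark 3.4]{KTX}, the $P(C)$ property is proposed for cones $C$ between $K\cap K^*$ and $K+K^*$. The exact lower limit for the existence theorem is the $r$-dimensional cone $\D$.

\begin{Theorem}
Let $C\subseteq K+K^*$ be a convex cone containing $0$. The following are equivalent.

(a) HCCP$(F,q)$ is solvable for every $q$ and every continuous $F$ with the $P(C)$ and $R_0$ properties.

(b) $\D\subseteq C$.
\end{Theorem}
\pf If $\D\subseteq C$, then $P(C)$ implies $P(\D)$, and Theorem \ref{main}(c) gives (a).

Otherwise $e_i\notin C$ for some $i$. Put $Lz=z-2z_{ii}e_i$, and suppose that $z\diamond Lz\in-C$. For $j\ne i$ we get $\|ze_j\|^2=(z\diamond Lz)_{jj}\le0$. Hence $z=se_i$ and $z\diamond Lz=-s^2e_i$, which forces $s=0$. So $L$ has the $P(C)$ property, and by Lemma \ref{weights}(a) it is $R_0$. But $(Lx-e_i)_{ii}<0$ for all $x\in K$, so HCCP$(L,-e_i)$ has no solution. \qed

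\section{Final Remarks}

We have shown that the $P_0$ properties, applied to suitable pairs of points, give the bounds for which $R_0$ is usually assumed, once a small regularizing term is present. Theorem \ref{threshold} determines how large a radial term has to be for $P_0$ and for trace-$P_0$ functions.

Part of the argument does not need homogeneity. The proof of Proposition \ref{large} uses the algebra only to bound $\ip xy$, and the semimonotone case of Step 1 in Lemma \ref{sphere} does not use it at all. So let $K$ be any closed convex cone, and let $B$ be positive definite. If $F$ is $B$-semimonotone (for example, order-$P_0$) and $\theta(x)\to\infty$, then every complementarity problem for $F(x)+\theta(x)Bx$ over $K$ has a nonempty compact solution set.

Two questions are not settled here. Proposition \ref{counter} concerns $B=I$, and we do not know whether the word ``hereditary'' can be deleted from Corollary \ref{free}(b) when $B=B_0$. We also do not know whether a constant $\theta>0$ suffices for order-$P_0$ functions.

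\end{document}
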